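\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\cC}{\mathcal C}
\newcommand{\cR}{\mathcal R}
\newcommand{\Rsep}{\mathcal R_{\rm sep}}
\newcommand{\RSS}{\mathcal R_{\rm SS}}
\newcommand{\CM}{\mathcal C_{\rm MAC}}
\newcommand{\jb}{{\bar\jmath}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{Secret Key Agreement over the Generalized Multiple Access Channel beyond Source--Channel Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two users with correlated sources each agree on a key with a base station over a generalized discrete memoryless multiple access channel, and each key must be hidden from the other user. Assuming that both users can influence the output of the base station, a single-letter joint source--channel inner bound is proved under strong secrecy. It contains all rates achieved by the separation scheme of Salimi and Skoglund, and its multi-letter form is the capacity region. When the base station has no source, the supremum over channels of the sum rate gained over optimal separate coding is shown to equal Wyner's common information minus the mutual information of the sources. The single-letter bound achieves this supremum. The capacity region is also derived in two cases with conditionally independent sources, and counterexamples show that both theorems of Salimi and Skoglund need correction. A Gaussian example is included.
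\end{abstract}

\section{Introduction}
\noindent Key agreement from correlated sources and public discussion was introduced in \cite{AC} and \cite{Maurer}, and discussion of limited rate was treated in \cite{CN}. In \cite{KDW} and \cite{PER}, the public link was replaced by a noisy wiretap channel. For one transmitter, separate and joint source--channel schemes were compared in \cite{BPS} and unified in \cite{Bunin}. For two transmitters that overhear each other but have no sources, confidential messages were studied in \cite{LP} and strongly secret keys in \cite{SBG}. In \cite{SS}, Salimi and Skoglund combined the two settings. Users 1, 2 and 3 observe correlated sources, and users 1 and 2 establish private keys with user 3 over a generalized discrete memoryless multiple access channel (GDMMAC). The main theorem of \cite{SS} is an inner bound based on separation, and joint coding was left as future work. To our knowledge, no better scheme for the two keys has appeared.

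In this paper, we give a joint source--channel inner bound for the model of \cite{SS}, for channels on which both transmitters can influence the output of user 3. It holds under strong secrecy and contains both the separation scheme of \cite{SS} and the single-key bound of \cite{Bunin}. We then measure the improvement when user 3 has no source. In that case, none of the earlier schemes for this model benefits from the sources, even with time sharing. Joint coding does benefit, and the supremum over channels of its sum rate gain is exactly
\[
C_{\rm W}(S_1;S_2)-I(S_1;S_2),
\]
where $C_{\rm W}$ is Wyner's common information \cite{Wyner}. A new outer bound shows that no scheme gains more.

We also examine sources that are independent given the source of user 3. We find the capacity region in two cases, and we show that the inner bound stated in \cite{SS} can contain unachievable pairs. The capacity region stated there for a special case can instead be too small, by a factor arbitrarily close to two. A single-letter capacity region for the general model is not obtained.

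Section II gives the model and recalls the separation scheme. Section III states the main results, Section IV treats the special cases, and Section V presents a Gaussian example. Section VI concludes, and the proofs are collected in the Appendices. We write $X_j^N=(X_{j,1},\dots,X_{j,N})$, $\jb=3-j$ for $j\in\{1,2\}$, and $X_J=(X_j)_{j\in J}$. Also, $[x]^+=\max(x,0)$, $h$ is the binary entropy function, and $\emptyset$ denotes a constant random variable. Logarithms are binary unless stated otherwise.

\section{Preliminaries}
\noindent User $j\in\{1,2,3\}$ observes $S_j^N$, where the source triples are i.i.d.\ with law $p(s_1,s_2,s_3)$. For $j=1,2$, user $j$ uses private randomness to draw a key and a channel input according to some $p(k_j,x_j^N|s_j^N)$. The key alphabets satisfy $\log|\mathcal K_j|=O(N)$. The inputs pass through a GDMMAC $p(y_1,y_2,y_3|x_1,x_2)$ whose noise is independent of the sources. As in \cite{SS}, the outputs $Y_1$ and $Y_2$ serve only for eavesdropping. We denote the views of user 3 and of the eavesdropper on key $j$ by
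\[
B=(S_3,Y_3),\qquad Z_j=(S_\jb,X_\jb,Y_\jb).
\]
User 3 computes $(\hat K_1,\hat K_2)$ from $B^N$. Alphabets are finite, except in Section V. Throughout the paper, we assume:
\begin{itemize}
\item[(A)] For $j=1,2$, there is a letter $x_\jb$ for which $p(y_3|x_1,x_2)$ depends on $x_j$.
\end{itemize}

\begin{defi}
A pair $(R_1,R_2)\ge0$ is achievable if there is a sequence of codes such that, for $j=1,2$,
\begin{equation}\label{def}
\Pr\{\hat K_j\ne K_j\}\to0,\qquad I(K_j;Z_j^N)=o(N),\qquad H(K_j)\ge NR_j-o(N).
\end{equation}
It is achievable with strong secrecy if, in addition, $\log|\mathcal K_j|-H(K_j|Z_j^N)\to0$.
\end{defi}

\begin{defi}
The secret key capacity region $\cC$ is the set of achievable pairs. The corresponding region for the same channel with constant sources is $\cC_0$. The ordinary capacity region of $p(y_3|x_1,x_2)$ is $\CM$.
\end{defi}

These regions are closed and convex. We next recall the separation scheme. It uses test channels $p(\tilde u_j|s_j)$ and, independently of the sources, input distributions $p(q)p(\tilde v_1,x_1|q)p(\tilde v_2,x_2|q)$. User $j$ has a Wyner--Ziv rate $t_j$ and a channel code rate $r_j$ such that, for all nonempty $J\subseteq\{1,2\}$,
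\begin{equation}\label{sep1}
\sum_{j\in J}t_j\ge I(\tilde U_J;S_J|\tilde U_{J^c},S_3),\qquad
\sum_{j\in J}r_j\le I(\tilde V_J;Y_3|\tilde V_{J^c},Q),\qquad t_1\le r_1,\quad t_2\le r_2 .
\end{equation}
Put $L_j=I(\tilde V_j;Y_\jb|X_\jb,Q)$. We let $\Rsep$ be the closed convex hull of the nonnegative pairs satisfying
\begin{equation}\label{sep2}
R_j\le\big[I(\tilde U_j;S_j|S_\jb)-t_j+[r_j-L_j]^+\big]^+,\qquad j=1,2.
\end{equation}
This region includes the rates of all codes constructed in \cite[App.~I]{SS}, where $Q=\emptyset$, $t_j=r'_{jS}$ and $r_j=r_{jC}+r'_{jC}$.

The region stated in \cite[Thm.~1]{SS}, which we call $\RSS$, is different. It is the closed convex hull of the pairs with
\[
R_j\le[\alpha_j]^++[\gamma_j]^+,\qquad R_1+R_2\le[\alpha_{12}]^++[\gamma_{12}]^+,
\]
where $Q=\emptyset$ and
\begin{align*}
\alpha_j&=I(\tilde U_j;S_3|\tilde U_\jb)-I(\tilde U_j;S_\jb|\tilde U_\jb),&\alpha_{12}&=\alpha_1+\alpha_2-I(\tilde U_1;\tilde U_2|S_3),\\
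\gamma_j&=I(\tilde V_j;Y_3|\tilde V_\jb)-L_j,&\gamma_{12}&=I(\tilde V_1,\tilde V_2;Y_3)-L_1-L_2,
\end{align*}
subject to $I(\tilde U_J;S_J|\tilde U_{J^c},S_3)\le I(\tilde V_J;Y_3|\tilde V_{J^c})$ for all nonempty $J$. These constraints do not ensure $t_j\le r_j$ at the rates actually used, and Section IV shows that $\RSS\not\subseteq\cC$ in general. Our containment result therefore concerns $\Rsep$. The gain in Theorem 3 holds over both regions.

\section{Main Results}
\noindent Our first result is the new inner bound.

\begin{theorem}
Consider finite auxiliary random variables with joint distribution
\begin{equation}\label{dist}
p(q)\,p(s_1,s_2,s_3)\,p(v_1,x_1|s_1,q)\,p(v_2,x_2|s_2,q)\,p(y_1,y_2,y_3|x_1,x_2),
\end{equation}
and let $U_j$ be a function of $V_j$. Let $\cR$ be the closed convex hull of all nonnegative pairs such that
\begin{equation}\label{key}
R_j\le[H(V_j|U_j,Z_j,Q)-b_j]^+,\qquad j=1,2,
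\end{equation}
for some such variables and some $a_j,b_j\ge0$, subject to the constraints
\begin{gather}
a_j\le H(U_j|S_j,Q),\qquad a_j+b_j\le H(V_j|S_j,Q),\qquad j=1,2,\label{enc}\\
H(V_1,V_2|D_1,D_2,B,Q)\le c_1+c_2.\label{dec}
\end{gather}
Here \eqref{dec} is required for all choices of $(D_j,c_j)\in\{(V_j,0),\,(U_j,b_j),\,(\emptyset,a_j+b_j)\}$, $j=1,2$. Then every pair in $\cR$ is achievable with strong secrecy.
\end{theorem}

Appendix I contains the proof, which we outline here. User $j$ draws $V_j^n$ from a fixed bin, in a way that depends on its source. The inner layer $U_j^n$ is binned at rate $a_j$ and is conceded to the eavesdropper. The outer layer $V_j^n$ is binned at rate $b_j$. By \eqref{enc}, the bins can be fixed before the sources are seen, and by \eqref{dec}, user 3 recovers both sequences. The keys are hashes of these sequences. The channel inputs inherit the dependence of the sources, as in \cite{CES} and in hybrid coding \cite{MLK}. The use of two layers follows \cite{CN} and \cite{Bunin}, and the analysis uses the random binning method of \cite{YAG}.

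Setting $U_j=\emptyset$, $a_j=0$ and $b_j=H(V_j|Q)-r_j$ gives a simpler form.

\begin{cor}
For a distribution \eqref{dist}, the pair $R_j=[r_j-I(V_j;Z_j|Q)]^+$, $j=1,2$, belongs to $\cR$ if
\begin{equation}\label{one}
I(V_j;S_j|Q)\le r_j\le I(V_j;B,V_\jb|Q),\qquad r_1+r_2\le I(V_1,V_2;B|Q)+I(V_1;V_2|Q).
\end{equation}
\end{cor}

The last bound equals $I(V_1;B|Q)+I(V_2;B,V_1|Q)$. Hence the choice $r_j=I(V_j;B|Q)$ always meets the upper bounds in \eqref{one}.

\begin{pro}
(a) $\Rsep\subseteq\cR$.

(b) Apply Corollary 1 to blocks of $N$ source symbols and channel uses, and divide the rates by $N$. The closure of the union of the resulting regions over $N$ is $\cC$. In particular, all of $\cC$ is achievable with strong secrecy.
\end{pro}

Proposition 1 is proved in Appendix II. Theorem 1 also contains the key rate of \cite[Thm.~1]{Bunin}, specialized to this model. To see this, take $V_2=Q=\emptyset$, $a_2=b_2=0$, $a_1=\min\{H(U_1|S_1),H(U_1|B)\}$ and $b_1=H(V_1|B)-a_1$. Whenever $I(V_1;S_1)\le I(V_1;B)$, this gives the rate
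\[
I(V_1;B|U_1)-I(V_1;Z_1|U_1)-[I(U_1;S_1)-I(U_1;B)]^+ .
\]

The next theorem limits what the sources can add to a channel.

\begin{theorem}
Let $W$ be a finite random variable, jointly distributed with the sources, such that $S_1-(W,S_3)-S_2$. If $(R_1,R_2)\in\cC$, then
\[
\big([R_1-I(S_1;W,S_3|S_2)]^+,\ [R_2-I(S_2;W,S_3|S_1)]^+\big)\in\cC_0 .
\]
\end{theorem}

When user 3 has no source, Theorems 1 and 2 determine the largest possible gain. For weights $\lambda=(\lambda_1,\lambda_2)\ge0$, let $\sigma_\lambda(\mathcal A)$ be the supremum of $\lambda_1R_1+\lambda_2R_2$ over a region $\mathcal A$, and define
\[
\Gamma_\lambda=\min_{W:\,S_1-W-S_2}\ \lambda_1I(S_1;W|S_2)+\lambda_2I(S_2;W|S_1).
\]
This minimization is over a face of the region of tension of \cite{PP}. With $C_{\rm W}(S_1;S_2)=\min_{S_1-W-S_2}I(S_1,S_2;W)$, we have $\Gamma_{(1,1)}=C_{\rm W}(S_1;S_2)-I(S_1;S_2)$ \cite[Eq.~(2)]{PP}.

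\begin{theorem}
Let $S_3=\emptyset$, and fix $p(s_1,s_2)$ and $\lambda$.

(a) For every channel, $\Rsep\cup\RSS\subseteq\cC_0$ and $\sigma_\lambda(\cC)\le\sigma_\lambda(\cC_0)+\Gamma_\lambda$.

(b) For every $\varepsilon>0$, there is a channel with $Y_1=Y_2=\emptyset$ on which $\sigma_\lambda(\cR)\ge\sigma_\lambda(\cC_0)+\Gamma_\lambda-\varepsilon$. If $p(s_1,s_2)$ has full support, there is such a channel on which
\[
\sigma_\lambda(\cC)=\sigma_\lambda(\cR)=\sigma_\lambda(\cC_0)+\Gamma_\lambda .
\]
In particular, the supremum over channels of the sum capacity gained from the sources is $C_{\rm W}(S_1;S_2)-I(S_1;S_2)$.
\end{theorem}

Theorems 2 and 3 are proved in Appendix III. When $S_3=\emptyset$, the region $\cC_0$ is exactly what separation achieves with auxiliary variables on blocks of arbitrary length. One inclusion is Theorem 3(a), and the other is Proposition 1(b) for constant sources. Moreover, Theorem 2 with $W=S_2$ or $W=S_1$ shows that every achievable pair with $R_1R_2=0$ lies in $\cC_0$. Thus $\Gamma_\lambda$ is gained over any time sharing of separation with single-key schemes, including those of \cite{KDW,PER,BPS,Bunin}.

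The channel in part (b) rewards inputs that have the joint law of the sources. Channels that reward a correlation were built from nonlocal games in \cite{LALS}, and the matching of a cost function to a given source appears in \cite{GRV}. Here the reward is obtained by convex duality from the outer bound.

By \cite[Thm.~2.1]{PP}, $\Gamma_{(1,1)}=0$ if and only if $S_1$ and $S_2$ are independent given a random variable that is a function of each of them. Theorem 3 therefore has the following consequence.

\begin{cor}
Let $S_3=\emptyset$. Then $\cC=\cC_0$ for every channel if and only if $S_1$ and $S_2$ are independent given a common function. For every other source, there is a channel on which $\cR$ has a strictly larger sum rate than $\cC_0$.
\end{cor}

For example, let $S_1$ and $S_2$ be uniform bits that differ with probability $p=2a(1-a)$, where $0<a<1/2$. Wyner's formula $C_{\rm W}=1+h(p)-2h(a)$ \cite{Wyner} shows that the maximum gain is $2h(p)-2h(a)$.

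\section{Special Cases}
\noindent In this section, the sources satisfy $S_1-S_3-S_2$. The one-way key capacity of user $j$ at public rate $r$ is \cite{CN}
\[
\kappa_j(r)=\max\{I(U;S_3|S_\jb):\ U-S_j-(S_\jb,S_3),\ I(U;S_j|S_3)\le r\}.
\]
By time sharing and Carath\'eodory's theorem, this function is nondecreasing, concave and continuous.

We call user $j$ \emph{private} if $p(y_\jb|x_1,x_2)$ does not depend on $x_j$. We call it \emph{exposed} if $Y_3$ is a stochastically degraded version of $(X_\jb,Y_\jb)$. Set $\theta_j=1$ for a private user and $\theta_j=0$ for an exposed user, and define
\[
\cR_\kappa=\bigcup_{(r_1,r_2)\in\CM}\{(R_1,R_2):\ 0\le R_j\le\theta_jr_j+\kappa_j(r_j),\ j=1,2\}.
\]

\begin{theorem}
Suppose that one of the following conditions holds.

(a) $S_1-S_3-S_2$, and both users are private.

(b) $S_3=(S_1',S_2')$ with $(S_1,S_1')$ independent of $(S_2,S_2')$, and each user is private or exposed.

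\noindent Then $\cC=\cR=\Rsep=\cR_\kappa$.
\end{theorem}

The proof is in Appendix IV. It uses $S_3^N$ as a time-sharing variable, as was done for lossless transmission in \cite{GEGP}.

Theorem 4 yields a counterexample to \cite[Thm.~1]{SS}. Let $S_1=\emptyset$, let $S_2$ be a uniform bit, and let $S_3$ be $S_2$ erased with probability $1/2$. Let the inputs be binary, with $Y_3=X_1\oplus X_2$ and $Y_1=Y_2=\emptyset$. The choice $\tilde U_1=\emptyset$, $\tilde U_2=S_2$ and uniform $\tilde V_j=X_j$ is admissible in $\RSS$. It gives $R_1\le1$, $R_2\le3/2$ and $R_1+R_2\le3/2$, so $(1,1/2)\in\RSS$. However, $\kappa_1=0$, $\kappa_2(r)=\min(r,1/2)$, and $r_1+r_2\le1$ on $\CM$. By Theorem 4(a), $R_1=1$ forces $R_2=0$.

In \cite[Thm.~2]{SS}, it is assumed that
\begin{equation}\label{spec}
S_1-S_3-S_2,\qquad (X_1,X_2)-Y_j-Y_3,\qquad X_j\text{ is a function of }(X_\jb,Y_3),\qquad j=1,2.
\end{equation}
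Both users are then exposed, and the capacity region stated there is contained in $\cR_\kappa$. Theorem 4(b) proves $\cC=\cR_\kappa$ for independent source pairs, without the last condition in \eqref{spec}. For other sources, equality can fail.

\begin{pro}
(a) Under \eqref{spec}, $\Rsep=\cR_\kappa$ and $\cC\subseteq2\cR_\kappa$. For every $c<2$, there are sources and a modulo-sum channel satisfying \eqref{spec} on which the sum rate of $\cR$ exceeds $c$ times that of $\cR_\kappa$.

(b) If the last condition in \eqref{spec} is dropped, then for every $m\ge2$ there is an example in which $(1,0)\in\cR$, while $R_1\le1/(m-1)$ on $\Rsep$.
\end{pro}

Proposition 2 is proved in Appendix V. The converse in \cite[App.~III]{SS} fails at step (a) of the sum rate constraint. That step removes the other user's input from a conditioning that contains $Y_3^N$, which $S_1-S_3-S_2$ does not justify.

\section{A Gaussian Example}
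\noindent The gain of Theorem 3 is not confined to specially designed channels. Let $S_1$ and $S_2$ be standard jointly Gaussian variables with correlation $\rho$, and let $S_3=Y_1=Y_2=\emptyset$. The channel is
\[
Y_3=X_1+X_2+E_c,\qquad E_c\sim\mathcal N(0,1),
\]
and each input sequence has power at most $P$. The source terms of $\Rsep$ and $\RSS$ are nonpositive, so separation gives a sum rate of at most $\frac12\log(1+2P)$.

\begin{pro}
For every $0<\rho<1$ and $P>0$, the secret key sum capacity $C_\Sigma$ satisfies
\[
\tfrac12\log(1+2P)<C_\Sigma\le\tfrac12\log(1+2P)+\log(1+\rho).
\]
\end{pro}

Appendix VI gives the proof and extends Corollary 1 to this setting. As a numerical instance, take $P=50$ and $\rho=1/3$. Let $V_j=X_j$ be jointly Gaussian with $S_j$, with squared correlation $0.9$. Then $r_j=\frac14\log(131/0.91)$ exceeds $I(V_j;S_j)=\frac12\log10$, and the sum rate is $\frac12\log(131/0.91)+\log0.9$. This is more than $0.10$ bit above the ordinary sum capacity. The upper bound allows a gain of less than $0.42$ bit.

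\section{Conclusion}
\noindent A joint source--channel inner bound with strong secrecy was established for two private keys over a GDMMAC satisfying (A). For a base station without a source, the worst-case sum rate loss of separation was shown to be Wyner's common information minus the mutual information. For conditionally independent sources, two capacity regions were derived, and the worst-case multiplicative loss under \eqref{spec} was shown to be two. It remains open to find the worst-case loss for a general $S_3$ and a single-letter capacity region under \eqref{spec}.

\section*{Appendix I}
\subsection*{Proof of Theorem 1}
\noindent For finite $K$, let $d(K|C)$ be the total variation distance between $P_{K,C}$ and the product of the uniform law with $P_C$. Processing $C$ cannot increase $d(K|C)$. By the triangle inequality, $d(K|K',C)\le2d(K,K'|C)$, and a change of $\eta$ in the joint law changes $d$ by at most $2\eta$.

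We call a quantity \emph{negligible} if it decays exponentially in $n$. For finite $V$, we have $-\log p(V|C)\ge0$ and $\E[1/p(V|C)]\le|\mathcal V|$. By Chernoff's bound, for i.i.d.\ pairs, any fixed deviation of $-\frac1n\log p(V^n|C^n)$ from $H(V|C)$ has negligible probability. The following lemma is a form of the binning theorem of \cite{YAG}.

\begin{lem}
Let $(V^n,C^n)$ be i.i.d., let $U$ be a function of the finite variable $V$, and let $\delta>0$. Let $\phi$ and $\psi$ be independent uniformly random maps on $\mathcal U^n$ and $\mathcal V^n$, with ranges of sizes $m_1$ and $m_2$. If
\[
m_1\le2^{n[H(U|C)-\delta]^+},\qquad m_1m_2\le2^{n[H(V|C)-\delta]^+},
\]
then the mean of $d(\phi(U^n),\psi(V^n)|C^n)$ over the maps is negligible.
\end{lem}

\begin{IEEEproof}
Fix $c^n$. Let $\mu$ be the restriction of $p(v^n|c^n)$ to the sequences for which
\[
p(u^n|c^n)\le2^{-n(H(U|C)-\delta/2)},\qquad p(v^n|c^n)\le2^{-n(H(V|C)-\delta/2)}.
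\]
The removed mass is negligible on average over $c^n$. Consider the indicators that sequences fall in a given one of the $m_1m_2$ cells. Each has mean $1/(m_1m_2)$ and variance $(m_1m_2-1)/(m_1m_2)^2$. Two distinct sequences have covariance $(m_1-1)/(m_1m_2)^2$ if they share $u^n$, and covariance zero otherwise. Bounding each mean absolute deviation by the standard deviation, the expected $\ell_1$ distance of the $\mu$-masses of the cells from their common mean is at most
\[
\Big((m_1-1)2^{-n(H(U|C)-\delta/2)}+(m_1m_2-1)2^{-n(H(V|C)-\delta/2)}\Big)^{1/2}\le\sqrt2\,2^{-n\delta/4}.
\]
\end{IEEEproof}

Fix variables and rates as in Theorem 1, and fix $\delta>0$. We first study an ideal experiment in which $n$ letters are drawn i.i.d.\ from \eqref{dist}. Independent uniformly random maps assign an index $F_j$ to $U_j^n$ and three indices $G_j,T_j,K_j$ to $V_j^n$. Their ranges have sizes $\lfloor2^{nx}\rfloor$, where
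\[
x=[a_j-\delta]^+,\qquad [b_j-\delta]^+,\qquad 4\delta,\qquad [R_j-5\delta]^+,
\]
respectively. Put $\Omega=(Q^n,F_1,G_1,F_2,G_2)$. In the final code, $\Omega$ will be fixed and $T_j$ will be transmitted separately. Until the maps are fixed, all estimates are averages over them.

\emph{Decoding.} Given $(B^n,Q^n)$, call a pair $(v_1^n,v_2^n)$ of positive conditional probability \emph{plausible} if, for every choice of $(D_1,D_2)$ in \eqref{dec},
\[
p(v_1^n,v_2^n|d_1^n,d_2^n,B^n,Q^n)\ge2^{-n(H(V_1,V_2|D_1,D_2,B,Q)+\delta)},
\]
where $d_j^n$ is computed from $v_j^n$. User 3 looks for a unique plausible pair with indices $(F_j,G_j,T_j)$, $j=1,2$, and outputs its keys. The true pair fails to be plausible with negligible probability.

Classify a competing pair as follows. Take $D_j=V_j$ if its $j$th sequence is the true one. Take $D_j=U_j$ if this sequence is wrong but has the true inner layer. Otherwise take $D_j=\emptyset$. By \eqref{dec}, each class contains at most $2^{n(c_1+c_2+\delta)}$ plausible pairs. A wrong $j$th sequence matches $(F_j,G_j,T_j)$ with probability at most $8\cdot2^{-n(c_j+2\delta)}$, independently for the two users. Each of the eight classes of wrong pairs thus contributes at most $64\cdot2^{-n\delta}$. The error probability is negligible.

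\emph{Secrecy.} If $R_1\le5\delta$, the key $K_1$ is constant. Otherwise, by \eqref{key}, the range of $(G_1,T_1,K_1)$ has size at most
\[
2^{n(b_1+R_1-\delta)}\le2^{n(H(V_1|U_1,Z_1,Q)-\delta)} .
\]
The chain $V_2-(S_2,X_2,Q)-(V_1,Y_2)$ allows us to add $V_2$ to the conditioning of this entropy. Lemma 1, with $m_1=1$ and $C=(U_1,V_2,Z_1,Q)$, shows that $d(G_1,T_1,K_1|C^n)$ is negligible. Since $(G_1,T_1,C^n)$ determines $(\Omega,T_1,T_2,Z_1^n)$, the quantity
\[
\Delta_1=d(K_1|\Omega,T_1,T_2,Z_1^n)
\]
is negligible. The same holds for the corresponding quantity $\Delta_2$.

\emph{Encoding.} In the ideal experiment, given the sources and $\Omega$, the pairs $(V_j^n,X_j^n)$ are independent with laws
\begin{equation}\label{kernel}
p(v_j^n,x_j^n|s_j^n,q^n,f_j,g_j),\qquad j=1,2.
\end{equation}
Define a real experiment as follows. The sequence $Q^n$ is i.i.d., and $(F_1,G_1,F_2,G_2)$ is uniform and independent of $Q^n$. Both are independent of the sources. User $j$ samples from \eqref{kernel}, which is defined arbitrarily on conditions of probability zero.

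The two experiments differ only in the joint law of the sources and $\Omega$. Their total variation distance is therefore at most $\sum_jd(F_j,G_j|S_j^n,Q^n)$, evaluated in the ideal experiment. This is negligible by \eqref{enc} and Lemma 1. Hence the sum of the error probability, $\Delta_1$ and $\Delta_2$ is negligible in the real experiment too. This sum is an average over the maps and the values of $\Omega$, so we can fix both while keeping it negligible. Fixing $\Omega$ does not alter the law of the sources.

\emph{Delivery of $T_1$ and $T_2$.} By (A), each user has a channel of positive capacity to user 3 when the other input is held at a suitable letter. The users take turns to send $T_1$ and $T_2$ reliably with deterministic codes. This takes $O(\delta n)$ further channel uses, so the total length is $N=n(1+O(\delta))$. The additional observations of the eavesdroppers depend only on $(T_1,T_2)$ and on fresh independent randomness. Thus $\Delta=d(K_j|Z_j^N)$ is negligible. Coupling $K_j$ with a uniform variable independent of $Z_j^N$ and applying Fano's inequality gives
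\[
\log|\mathcal K_j|-H(K_j|Z_j^N)\le\Delta\log|\mathcal K_j|+h(\Delta)\to0 .
\]
Letting $\delta\to0$ and using time sharing completes the proof.

\section*{Appendix II}
\subsection*{Proof of Proposition 1}
\noindent (a) Take variables and rates satisfying \eqref{sep1}. Put $V_j=(\tilde U_j,\tilde V_j)$ and
\[
e_j=H(\tilde U_j|S_j)+t_j,\qquad e_j'=H(\tilde V_j|Q)-r_j .
\]
Then \eqref{sep1} is equivalent to
\begin{equation}\label{ee}
\sum_{j\in J}e_j\ge H(\tilde U_J|\tilde U_{J^c},S_3),\qquad
\sum_{j\in J}e'_j\ge H(\tilde V_J|\tilde V_{J^c},Y_3,Q),\qquad e_j+e_j'\le H(V_j|S_j,Q).
\end{equation}
Choose
\[
(U_j,a_j,b_j)=\begin{cases}(\emptyset,\,0,\,e_j+e_j'),&r_j\ge L_j,\\ (\tilde V_j,\,e_j',\,e_j),&r_j<L_j.\end{cases}
\]
Constraint \eqref{enc} follows from \eqref{ee} and $r_j\ge0$. For a choice in \eqref{dec}, let $J$ be the set of users for which $(V_j,0)$ is not chosen. Let $J'\subseteq J$ consist of those for which the choice is $D_j=\emptyset$, including $D_j=U_j$ when $r_j\ge L_j$. The source variables and the channel variables are independent, so \eqref{dec} reads
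\[
H(\tilde U_J|\tilde U_{J^c},S_3)+H(\tilde V_{J'}|\tilde V_{(J')^c},Y_3,Q)\le\sum_{j\in J}e_j+\sum_{j\in J'}e_j' .
\]
This follows from \eqref{ee}. Finally,
\[
H(\tilde U_j|S_\jb)-e_j=I(\tilde U_j;S_j|S_\jb)-t_j,\qquad H(\tilde V_j|X_\jb,Y_\jb,Q)-e_j'=r_j-L_j,
\]
so \eqref{key} coincides with \eqref{sep2}.

(b) Achievability follows from Theorem 1. Conversely, take codes satisfying \eqref{def}. By Fano's inequality, there is $\varepsilon_N\to0$ such that $H(K_j|B^N)$ and $I(K_j;Z_j^N)$ are at most $N\varepsilon_N$. By (A), there is $\iota>0$ such that a uniform input of either user has mutual information at least $\iota$ with $Y_3$, when the other input is suitably fixed.

Append two periods of $k=\lceil N\varepsilon_N/\iota\rceil$ channel uses. In period $j$, user $j$ sends a fresh uniform sequence $\bar X_j^k$ and the other input is fixed. With $N'=N+2k$ and $V_j=(K_j,\bar X_j^k)$, we have
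\begin{align*}
I(V_j;B^{N'})&\ge H(K_j)-N\varepsilon_N+k\iota\ge H(K_j)\ge I(V_j;S_j^{N'}),\\
I(V_j;Z_j^{N'})&\le N\varepsilon_N+k\log|\mathcal X_j|=o(N).
\end{align*}
Corollary 1 with $Q=\emptyset$ and $r_j=I(V_j;B^{N'})$ gives at least $NR_j-o(N)$ key bits per block of length $N'=N+o(N)$.

\section*{Appendix III}
\subsection*{Proof of Theorem 2}
\noindent Take codes satisfying \eqref{def}. Generate $W^N$ memorylessly from the sources and put $Q=(W^N,S_3^N)$. Given $Q$, the pairs $(K_1,X_1^N)$ and $(K_2,X_2^N)$ are independent. We may therefore apply Corollary 1 to the $N$-fold channel \emph{with constant sources}, using this $Q$, $V_j=K_j$ and $r_j=I(K_j;Y_3^N|Q)$. It shows that $\cC_0$ contains $\frac1N([R_1']^+,[R_2']^+)$, where
\begin{align*}
R_1'&=H(K_1|X_2^N,Y_2^N,Q)-H(K_1|Y_3^N,Q)\\
&\overset{(a)}{\ge}H(K_1|Z_1^N,Q)-o(N)\\
&\overset{(b)}{\ge}NR_1-I(K_1;Q|Z_1^N)-o(N)\\
&\ge NR_1-I(S_1^N,K_1,X_2^N,Y_2^N;Q|S_2^N)-o(N)\\
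&\overset{(c)}{=}NR_1-NI(S_1;W,S_3|S_2)-o(N).
\end{align*}
Step (a) uses Fano's inequality and the fact that $Q$ contains $S_3^N$. Step (b) uses \eqref{def}. Step (c) uses the chain $Q-(S_1^N,S_2^N)-(K_1,X_2^N,Y_2^N)$. The bound on $R_2'$ is symmetric. The theorem follows because $\cC_0$ is closed and rates can always be lowered.

\subsection*{Proof of Theorem 3}
\noindent (a) The bound on $\sigma_\lambda(\cC)$ follows from Theorem 2. When $S_3=\emptyset$, \eqref{sep1} and the chain $\tilde U_1-S_1-S_2-\tilde U_2$ give
\[
t_j\ge I(\tilde U_j;S_j|\tilde U_\jb)\ge I(\tilde U_j;S_j|S_\jb).
\]
So \eqref{sep2} implies $R_j\le[r_j-L_j]^+$, and $\Rsep\subseteq\cC_0$ by Corollary 1 for constant sources. In $\RSS$, the terms $\alpha_1,\alpha_2,\alpha_{12}$ are nonpositive. The remaining pairs follow from the same corollary, with $V_j=\tilde V_j$, by taking $r_j=R_j+L_j$ if $R_j>0$ and $r_j=0$ otherwise.

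(b) When $Y_1=Y_2=\emptyset$, we have $\cC_0=\CM\subseteq\cR$. The equality is Theorem 4(a) for constant sources, whose proof does not use the present theorem. The claim is thus immediate if $\Gamma_\lambda=0$. Otherwise both source alphabets have at least two letters, and by symmetry we may assume $\lambda_1>0$.

Write $p$ for the law of $(S_1,S_2)$. Let $\mathcal G$ be the convex hull of the compact set of points
\[
\big(\pi_1\times\pi_2,\ \lambda_1H(\pi_1)+\lambda_2H(\pi_2)\big),
\]
where $\pi_j$ ranges over the laws on $\mathcal S_j$. Since $\mathcal G$ is compact and point masses are product laws, the function $\Phi(\pi)=\max\{z:(\pi,z)\in\mathcal G\}$ is finite, concave and upper semicontinuous on the whole simplex. Writing $p$ as a mixture of product laws amounts to choosing $W$ with $S_1-W-S_2$. For such $W$, we have $I(S_j;W|S_\jb)=H(S_j|S_\jb)-H(S_j|W)$. Hence the minimum defining $\Gamma_\lambda$ is attained by a finite $W$, and
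\begin{equation}\label{gam}
\Gamma_\lambda=\lambda_1H(S_1|S_2)+\lambda_2H(S_2|S_1)-\Phi(p).
\end{equation}

An upper semicontinuous concave function is the infimum of its affine majorants, and the infimum is attained at relative interior points of its domain \cite[Thms.~12.1 and 23.4]{Rock}. Affine functions on the simplex are expectations. There is therefore a real function $g$ on $\mathcal S_1\times\mathcal S_2$ such that
\begin{equation}\label{dual}
\E_\pi g\ge\Phi(\pi)\ \text{ for all }\pi,\qquad \E_pg\le\Phi(p)+\varepsilon,
\end{equation}
where $\varepsilon=0$ is allowed if $p$ has full support. Put $g^*=\max g$ and $\xi=(g^*-g)/\lambda_1\ge0$. Choose a positive integer $\ell\ge\max\xi$.

We now define the channel. Its inputs are $X_1=(A_1,M)\in\mathcal S_1\times\{0,1\}^\ell$ and $X_2=A_2\in\mathcal S_2$. The outputs are $Y_1=Y_2=\emptyset$ and $Y_3=(A_1,A_2,\tilde M)$. Here $\tilde M=M$ with probability $\xi(A_1,A_2)/\ell$, and $\tilde M$ is an erasure otherwise. This channel satisfies (A).

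For independent inputs with $A_j\sim\pi_j$,
\[
I(X_1;Y_3|X_2)\le H(\pi_1)+\E_{\pi_1\times\pi_2}\xi,\qquad I(X_2;Y_3|X_1)\le H(\pi_2).
\]
By \eqref{dual}, the $\lambda$-weighted sum of the right-hand sides is at most $g^*$. Hence $\sigma_\lambda(\cC_0)=\sigma_\lambda(\CM)\le g^*$.

With the sources, take $Q=\emptyset$, $V_1=X_1=(S_1,M)$ and $V_2=X_2=S_2$, where $M$ is uniform and independent of the sources. The rates $r_j=I(V_j;B)$ are $r_1=H(S_1)+\E_p\xi$ and $r_2=H(S_2)$. They satisfy \eqref{one}, since $I(V_j;S_j)=H(S_j)$. Also $I(V_j;Z_j)=I(S_1;S_2)$. By Corollary 1,
\[
\big(H(S_1|S_2)+\E_p\xi,\ H(S_2|S_1)\big)\in\cR .
\]
Using \eqref{gam} and \eqref{dual}, we obtain
\[
\sigma_\lambda(\cR)\ge\Gamma_\lambda+\Phi(p)+g^*-\E_pg\ge\sigma_\lambda(\cC_0)+\Gamma_\lambda-\varepsilon .
\]
If $\varepsilon=0$, part (a) and $\cR\subseteq\cC$ give the stated equalities.

\section*{Appendix IV}
\subsection*{Proof of Theorem 4}
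\noindent Achievability needs only $S_1-S_3-S_2$. Given $(r_1,r_2)\in\CM$, take $\tilde V_j=X_j$ and an input law with time sharing that supports this pair. Let $\tilde U_j$ attain $\kappa_j(r_j)$, and put $t_j=I(\tilde U_j;S_j|S_3)$. Conditional independence gives \eqref{sep1}. Moreover, $I(\tilde U_j;S_j|S_\jb)-t_j=\kappa_j(r_j)$, and $L_j=0$ for a private user. Thus $\cR_\kappa\subseteq\Rsep\subseteq\cR\subseteq\cC$.

For the converse, we use the following standard single-letterization, cf.~\cite{CN}.

\begin{lem}
If $S_1-S_3-S_2$ and $M-S_1^N-(S_2^N,S_3^N)$, then
\[
I(M;S_3^N|S_2^N)\le N\kappa_1\big(\tfrac1NI(M;S_1^N|S_3^N)\big).
\]
\end{lem}

\begin{IEEEproof}
Let $U_i$ consist of $M$, $S_1^{i-1}$ and all pairs $(S_{2,k},S_{3,k})$ with $k\ne i$. Then $U_i-S_{1,i}-S_{3,i}-S_{2,i}$. The chain rule gives
\begin{align*}
I(M;S_3^N|S_2^N)&\le\sum_iI(U_i;S_{3,i}|S_{2,i}),\\
I(M;S_1^N|S_3^N)&=I(M;S_1^N|S_2^N,S_3^N)=\sum_iI(U_i;S_{1,i}|S_{3,i}).
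\end{align*}
The concavity of $\kappa_1$ completes the proof.
\end{IEEEproof}

Take codes satisfying \eqref{def} and put $r_j=\frac1NI(X_j^N;Y_3^N|S_3^N)$. The two inputs are independent given $S_3^N$. Hence, for each nonempty $J$,
\[
N\sum_{j\in J}r_j\le I(X_J^N;Y_3^N|X_{J^c}^N,S_3^N)\le\sum_iI(X_{J,i};Y_{3,i}|X_{J^c,i},S_3^N).
\]
Taking $S_3^N$ and a uniform time index as the time-sharing variable shows that $(r_1,r_2)\in\CM$. Conditional independence also gives
\begin{equation}\label{mk}
(K_1,S_1^N)-(X_1^N,S_3^N)-Y_3^N,\qquad\text{and so}\qquad I(K_1,S_1^N;Y_3^N|S_3^N)\le Nr_1 .
\end{equation}

Suppose that user 1 is private. By \eqref{mk} and Fano's inequality, $H(K_1|S_3^N)\le Nr_1+o(N)$. Secrecy and Lemma 2 with $M=K_1$ then give
\[
H(K_1)\le I(K_1;S_2^N)+I(K_1;S_3^N|S_2^N)+H(K_1|S_3^N)\le N\kappa_1(r_1)+Nr_1+o(N).
\]

Suppose instead that user 1 is exposed and the sources are as in (b). Degradedness and secrecy give
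\begin{equation}\label{exp}
I(K_1;S_2^N,X_2^N,Y_3^N)=o(N).
\end{equation}
Since $S_2'^N-S_2^N-(K_1,X_2^N,Y_3^N)$, it follows that $I(K_1;Y_3^N,S_2'^N)=o(N)$. Put $M=(K_1,Y_3^N,S_2'^N)$. Independence of the two source pairs gives $M-S_1^N-S_1'^N$. By Fano's inequality and \eqref{mk},
\begin{align*}
H(K_1)&\le I(K_1;S_1'^N|Y_3^N,S_2'^N)+o(N)\le I(M;S_1'^N)+o(N),\\
I(M;S_1^N|S_1'^N)&=I(Y_3^N,K_1;S_1^N|S_3^N)\le Nr_1+o(N).
\end{align*}
The source triple $(S_1,\emptyset,S_1')$ has the same function $\kappa_1$ as $(S_1,S_2,S_3)$. Applying Lemma 2 to it gives $H(K_1)\le N\kappa_1(r_1)+o(N)$.

The bounds for user 2 are symmetric. Passing to a subsequence along which $(r_1,r_2)$ converges proves $\cC\subseteq\cR_\kappa$.

\section*{Appendix V}
\subsection*{Proof of Proposition 2}
\noindent In both parts, $S_1-S_3-S_2$ and both users are exposed. In \eqref{sep1}, we then have $(r_1,r_2)\in\CM$,
\[
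r_j\le I(\tilde V_j;Y_3|X_\jb,Q)\le L_j,\qquad I(\tilde U_j;S_j|S_3)\le t_j\le r_j .
\]
So \eqref{sep2} gives $R_j\le I(\tilde U_j;S_3|S_\jb)\le\kappa_j(r_j)$. With the achievability part of Appendix IV, this proves $\Rsep=\cR_\kappa$.

(a) Since $X_1$ is a function of $(X_2,Y_3)$, \eqref{exp} gives $I(K_1;S_2^N,X_1^N)=o(N)$. The chain in \eqref{mk} and Fano's inequality give $H(K_1|X_1^N,S_3^N)=o(N)$. For $M=(K_1,X_1^N)$, it follows that
\[
H(K_1)\le I(M;S_3^N|S_2^N)+o(N),\qquad I(M;S_1^N|S_3^N)\le N\log|\mathcal X_1|+o(N).
\]
By Lemma 2 and symmetry, $R_j\le\kappa_j(\log|\mathcal X_j|)\le2\kappa_j(\frac12\log|\mathcal X_j|)$. Time division puts $(\frac12\log|\mathcal X_1|,\frac12\log|\mathcal X_2|)$ in $\CM$. Hence $\cC\subseteq2\cR_\kappa$.

For the example, let $T$ take the values $0,1,2$ with probabilities $1-2\beta,\beta,\beta$, where $0<\beta<1/2$. Put $E_j=\mathbf 1\{T=j\}$. Let $A_1,A_2$ be uniform on $\mathbb Z_q$, with $T,A_1,A_2$ independent, and put $A_0=0$. Define
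\[
S_1=(A_1,E_2),\quad S_2=(A_2,E_1),\quad S_3=(T,A_T),\qquad Y_1=Y_2=Y_3=X_1+X_2\pmod q .
\]
All conditions in \eqref{spec} hold. Let $V_1,V_2$ be independent and uniform on $\mathbb Z_q$, independently of the sources, and set
\[
X_j=(1-E_\jb)(V_j+A_j).
\]
Thus each user is silent whenever user 3 knows the pad of the other. When $T=j$, user 3 learns $V_j$, so $I(V_j;B)\ge\beta\log q$. The view $Z_j$ is a function of $(T,A_\jb,V_\jb,V_j+A_j)$, which is independent of $V_j$. Since also $I(V_j;S_j)=0$, Corollary 1 gives the sum rate $2\beta\log q$.

Now let $U-S_1-(S_2,S_3)$ and put $\iota=I(U;A_1|E_2=0)$. Then
\begin{align*}
I(U;S_3|S_2)&=I(U;T|S_2)+I(U;A_T|T,S_2)\le1+\beta\iota,\\
I(U;S_1|S_3)&\ge(1-2\beta)I(U;A_1|T=0)=(1-2\beta)\iota .
\end{align*}
By symmetry, $\kappa_j(r)\le1+\beta r/(1-2\beta)$ for both users. Since $r_1+r_2\le\log q$, the sum rate of $\cR_\kappa$ is at most $2+\frac{\beta}{1-2\beta}\log q$. The ratio of $2\beta\log q$ to this bound tends to $2(1-2\beta)$ as $q\to\infty$, and $\beta$ can be arbitrarily small.

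(b) Let $S_1=(A_1,\dots,A_m)$ consist of independent uniform bits. Let $S_2=T$ be uniform on $\{1,\dots,m\}$ and independent of $S_1$, and let $S_3=(T,A_T)$. The inputs are $X_1\in\{0,1\}^m$ and $X_2\in\{1,\dots,m\}$. All three outputs equal the coordinate of $X_1$ indexed by $X_2$.

Take an independent uniform bit $V_1$, and set $X_1=(V_1\oplus A_t)_{t=1}^m$, $X_2=T$ and $V_2=\emptyset$. Then $I(V_1;B)=1$ and $I(V_1;S_1)=I(V_1;Z_1)=0$, so $(1,0)\in\cR$. For any $U-S_1-(S_2,S_3)$,
\[
I(U;S_3|S_2)=I(U;S_3)=\frac1m\sum_tI(U;A_t)\le\frac1mI(U;S_1)=\frac1m\big(I(U;S_3)+I(U;S_1|S_3)\big).
\]
Hence $\kappa_1(r)\le r/(m-1)$. The output is binary, so $r_1\le1$ and the claim follows.

\section*{Appendix VI}
\subsection*{Proof of Proposition 3}
\noindent In this appendix, information is measured in nats.

Appendix I uses finiteness only for the auxiliary variables, so it applies to real sources, inputs and outputs. Suppose that $X_j$ has a centered Gaussian marginal of variance less than $P$. Then the power constraint is violated with negligible probability in the ideal experiment, and hence in the real one. We add this probability to the sum used to fix the code, and we replace violating inputs by zero. The indices $T_j$ are sent with codes of power $P$. Finally, mutual informations converge under successively finer quantization. Corollary 1 therefore holds with $V_j=X_j$ Gaussian, if all its terms are finite and $I(X_j;S_j)<r_j$. Variance exactly $P$ is reached by scaling the inputs and passing to the limit.

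For a symmetric distribution, the rates $r_1=r_2=\frac12[I(X_1,X_2;Y_3)+I(X_1;X_2)]$ meet the upper bounds in \eqref{one}. If they exceed $I(X_j;S_j)$, we obtain the sum rate
\begin{equation}\label{gs}
I(X_1,X_2;Y_3)+I(X_1;X_2)-2I(X_1;S_2).
\end{equation}
Let $\varphi$ be the $\mathcal N(0,P)$ density. For $\omega>0$ and $0<\eta<1$, choose
\[
p(x_j|s_j)=\varphi(x_j)\big(1+\eta\,{\rm sgn}(x_j)\sin\omega s_j\big).
\]
Then $X_j\sim\mathcal N(0,P)$ and $\E[X_j|S_j]=\eta\sqrt{2P/\pi}\,\sin\omega S_j$. Hence
\[
\E[X_1X_2]=\frac{\eta^2P}{\pi}\big(e^{-\omega^2(1-\rho)}-e^{-\omega^2(1+\rho)}\big)>0 .
\]
We also have $\E[\sin\omega S_1|S_2]=e^{-\omega^2(1-\rho^2)/2}\sin(\omega\rho S_2)$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
I(X_j;S_j)\le\eta^2,\qquad I(X_1;S_2)\le\eta^2e^{-\omega^2(1-\rho^2)} .
\]

Let $p_0=\mathcal N(0,1+2P)$ be the output law under the product of the input marginals. By data processing, $D(P_{Y_3}\|p_0)\le I(X_1;X_2)$. The differential entropy of $Y_3$ equals $-\E\ln p_0(Y_3)-D(P_{Y_3}\|p_0)$, so
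\[
I(X_1,X_2;Y_3)+I(X_1;X_2)\ge\frac12\ln(1+2P)+\frac{\E[X_1X_2]}{1+2P}.
\]
Choose $\eta^2<\frac14\ln(1+2P)$, so that $r_j>I(X_j;S_j)$. Then \eqref{gs} exceeds $\frac12\ln(1+2P)$ by at least
\[
\eta^2\Big[\frac{P}{\pi(1+2P)}\big(e^{-\omega^2(1-\rho)}-e^{-\omega^2(1+\rho)}\big)-2e^{-\omega^2(1-\rho^2)}\Big].
\]
This is positive for large $\omega$, because $1-\rho<1-\rho^2$.

For the upper bound, write $S_j=\sqrt\rho\,W+\sqrt{1-\rho}\,W_j$ with $W,W_1,W_2$ independent and standard Gaussian. Then $I(S_j;W|S_\jb)=\frac12\ln(1+\rho)$, and secrecy gives
\[
I(K_j;W^N)\le I(K_j;S_\jb^N)+I(S_j^N;W^N|S_\jb^N)=\tfrac N2\ln(1+\rho)+o(N).
\]
Given $W^N$, the pairs $(K_1,X_1^N)$ and $(K_2,X_2^N)$ are independent. By Fano's inequality and the power constraints,
\[
H(K_1|W^N)+H(K_2|W^N)\le I(X_1^N,X_2^N;Y_3^N|W^N)+o(N)\le\tfrac N2\ln(1+2P)+o(N).
\]
Adding the last two displays, with the first taken for $j=1,2$, completes the proof.

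\end{document}
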